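# Alternated Inertia and a Two-Term Conjugate Gradient-like Direction with Coefficients of Fixed Period Do Not Accelerate, with Applications to the Heavy-Ball Method

Claude

*Autonomous unpublished manuscript*

**Abstract** A split feasibility algorithm of Ahmad and Kumam combines alternated inertia, a plain gradient step and a conjugate gradient-like direction. We ask which of these ingredients can give the accelerated rate $1-c/\sqrt\kappa$ when the proximity function is $\mu$-strongly convex with condition number $\kappa=L/\mu$. We study the unconstrained iteration with prescribed coefficients of period $p$ and an arbitrary initial direction. Without the plain gradient step, the worst-case contraction factor per period is at least $1-Cp^4/\kappa$ for all real coefficients, on problems that may be inconsistent. For nonnegative step sizes, with inertial and direction parameters in $[0,1]$, it is at least $1-Cp^3/\kappa$ even on consistent problems. If plain gradient steps of size at most $\tau\le1/L$ are allowed in this range, the best worst-case gap on possibly inconsistent problems has exact order $1/\kappa+\sqrt{\tau\mu}$ for each fixed period. As an application, we extend the non-acceleration theorem for the heavy-ball method from constant coefficients to arbitrary real coefficients of any fixed period.

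**MSC:** 47J25, 65K05, 90C25

**Keywords:** Alternated inertial method; Conjugate gradient-like direction; Heavy-ball method; Split feasibility problem; Resonance

## 1. Introduction

Let $\mathcal C$ and $\mathcal Q$ be nonempty closed convex subsets of real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$, and let $\mathcal A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split feasibility problem of Censor and Elfving [6] asks for $s^*\in\mathcal C$ with $\mathcal As^*\in\mathcal Q$. Byrne's $\mathcal{CQ}$ algorithm [5] applies gradient projection to the proximity function

$$g(s)=\tfrac12\|(I-P_{\mathcal Q})\mathcal As\|^2. \tag{1.1}$$

If $\|\mathcal A\|^2\le L$ and $g$ is $\mu$-strongly convex, this gives the rate $1-1/\kappa$, where $\kappa=L/\mu$. Nesterov's method [16] has rate $1-c/\sqrt\kappa$. By *acceleration* we mean a rate of the latter order.

Two devices are often used to speed up the $\mathcal{CQ}$ algorithm. One is the alternated inertia of Mu and Peng [15], which extrapolates only at odd iterations. The other is the conjugate gradient-like direction (see [7, 14]), a form of Polyak's heavy-ball momentum [19]. Ahmad and Kumam [1] use both, and place a plain gradient step between them. The core of their iteration is

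$$h_n=u_n-\tau_n\nabla g(s_n),\qquad d_{n+1}=\varsigma_nd_n-\theta_n\nabla g(h_n),\qquad s_{n+1}=h_n+d_{n+1}, \tag{1.2}$$

where $u_n$ is the alternated extrapolation of $s_n$. Their full algorithm also has half-space relaxations, self-adaptive steps, an averaging step, vanishing regularization and a vanishing third term in the direction. They prove strong convergence when $\varsigma_n\to0$, without a rate.

Neither device accelerates by itself with constant coefficients. Without constraints, alternated inertia is just gradient descent with two alternating step sizes. For the heavy-ball method, Goujaud, Taylor and Dieuleveut [11] proved that every constant tuning either has rate at least $1-O(1/\kappa)$ on a quadratic or cycles on some smooth strongly convex function. Later work treats dimension one [8], the optimal constant [13], an angle criterion for cycles [17] and other stationary discretizations [18].

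These results do not cover the two devices together, because alternation makes the momentum time-dependent and can push it above one. Time dependence is known to help elsewhere. Two alternating step sizes improve the heavy-ball method on quadratics with a spectral gap [10], and long schedules improve gradient descent [2]. Randomized heavy-ball schedules are studied in [12]. This leads to the following question.

*Can alternated inertia and a conjugate gradient-like direction accelerate together, and what does the plain gradient step in* (1.2) *contribute?*

We answer it for (1.2) with $\mathcal C=\mathcal H_1$, exact projections onto $\mathcal Q$, an arbitrary initial direction, and prescribed coefficients of any fixed period. The coefficients may depend on $\mu$ and $L$.

- If $\tau_n=0$, no real coefficients improve on the order $1/\kappa$ over possibly inconsistent problems (Theorem 3.8). In the usual parameter ranges, consistent problems suffice to show this (Theorem 3.9).
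- In those ranges, allowing $0\le\tau_n\le\tau\le1/L$ changes the best order over possibly inconsistent problems to exactly $1/\kappa+\sqrt{\tau\mu}$ (Corollary 3.11).

To our knowledge, non-acceleration was not known even for the heavy-ball method with coefficients of period two.

The strategy of opposing quadratics to cycles comes from [11], and Lemma 3.4 is a periodic counterpart of the angle criterion in [17]. The rotating cycles used there are regular polygons. With periodic coefficients the evaluation points may cluster or have very different sizes. We handle this with Asplund's inequality [3], which depends only on the number of points, and we locate a resonant frequency by Bernstein's inequality. The quantity that decides the outcome is a phase-space determinant. França et al. [9] observed that this determinant depends on the curvature for Nesterov's method but not for the heavy-ball method.

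## 2. Preliminaries

Fix $0<\mu<L$. We use three classes of functions, $\mathcal S_0\subset\mathcal S\subset\mathcal F$.

- $\mathcal F$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient on real Hilbert spaces.
- $\mathcal S$ consists of the $\mu$-strongly convex functions (1.1) with $\mathcal H_1=\mathbb R^2$ and $\|\mathcal A\|^2\le L$.
- $\mathcal S_0$ consists of the members of $\mathcal S$ with minimum zero, that is, the consistent problems.

The minimizer is denoted by $s^*$. The quadratics $\xi\|s\|^2/2$ with $\xi\in[\mu,L]$ belong to $\mathcal S_0$.

We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle x,y\rangle=\operatorname{Re}(x\bar y)$. For complex $\zeta\ne\mu,L$, put

$$\operatorname{ang}(\zeta)=\Big|\arg\frac{\zeta-\mu}{L-\zeta}\Big|\in[0,\pi].$$

**Lemma 2.1.** (see [4, Section 5.1])

(i) *(Bernstein) A trigonometric polynomial $T$ of degree at most $m$ satisfies $\max_{\mathbb R}|T'|\le m\max_{\mathbb R}|T|$.*

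(ii) *(Schur, Chebyshev) Let $P$ be a real polynomial of degree less than $m$ with $|P(x)|\sqrt{1-x^2}\le1$ on $[-1,1]$. Then $|P|\le m$ on $[-1,1]$, and $|P(\cosh y)|\le m\cosh(my)$ for $y\ge0$.*

**Lemma 2.2.** (Asplund [3]) *Let $x_1,\dots,x_n\in\mathbb C$ be not all equal, and put $x_{n+1}=x_1$. If $b\neq0$ and $|\arg b|<\pi/n$, then*

$$\sum_{j=1}^n\langle bx_j,x_{j+1}-x_j\rangle<0.$$

*Proof.* Write $x_j=\sum_{k=0}^{n-1}\hat x_ke^{2\pi ijk/n}$. The sum equals

$$n|b|\sum_{k=1}^{n-1}|\hat x_k|^2\big(\cos(\arg b-2\pi k/n)-\cos(\arg b)\big),$$

and each bracket is negative. ∎

**Definition 2.3.** A *block with $m$ evaluations* is a map on pairs of vectors $(s,d)$ of the following kind. It evaluates $\nabla g$ at $m\ge1$ successive points. Each point, and each of the two output vectors, is a fixed real linear combination of $s$, $d$ and the gradients already computed in the block. If $d=0$ and all these gradients vanish, the output is $(s,0)$.

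Let $(s^{(k)},d^{(k)})$ be the result of $k$ applications. For a class $\mathcal G$, define

$$\varrho(\mathcal G)=\sup\ \limsup_{k\to\infty}\|(s^{(k)}-s^*,d^{(k)})\|^{1/k},$$

where the supremum is over $g\in\mathcal G$ and all initial pairs.

When $\nabla g(x)$ is replaced by $\zeta x$, a block acts by a $2\times2$ matrix $M(\zeta)$. Set

$$D(\zeta)=\det M(\zeta),\qquad r(\zeta)=1-D(\zeta),\qquad q(\zeta)=\det(I-M(\zeta)).$$

These are real polynomials of degree at most $m$. Indeed, $M(\zeta)=E+\zeta F(I-\zeta H)^{-1}G$ for real matrices $E,F,G,H$, with $H$ strictly lower triangular of size $m$. Hence

$$\det(zI-M(\zeta))=\det\begin{pmatrix}zI-E&-F\\-\zeta G&I-\zeta H\end{pmatrix},$$

and $\zeta$ occurs in only $m$ rows.

The last condition in the definition of a block gives $q(0)=0$. Expanding the characteristic polynomial shows that $e^{i\omega}$ is an eigenvalue of $M(\zeta)$ if and only if

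$$q(\zeta)-w^2+(1-e^{-i\omega})r(\zeta)=0,\qquad\text{where } w=|1-e^{-i\omega}|. \tag{2.1}$$

## 3. Iterative method and its convergence analysis

We use the following conditions on the coefficients.

**Assumption 3.1.** The sequences $\lambda_n,\tau_n,\theta_n,\varsigma_n$ are real and have a common even period $p$.

**Assumption 3.2.** For all $n$, we have $\lambda_n,\varsigma_n\in[0,1]$, $\theta_n\ge0$ and $0\le\tau_n\le\tau$, where $\tau\le1/L$.

---

**Algorithm 1** Alternated inertial method with a conjugate gradient-like direction

**Initialization:** Choose $s_0,d_0\in\mathcal H_1$ and set $n=0$.

**Step 1.** Put $u_n=s_n$ if $n$ is even, and $u_n=s_n+\lambda_n(s_n-s_{n-1})$ if $n$ is odd.

**Step 2.** Put $h_n=u_n-\tau_n\nabla g(s_n)$.

**Step 3.** Put $d_{n+1}=\varsigma_nd_n-\theta_n\nabla g(h_n)$ and $s_{n+1}=h_n+d_{n+1}$. Increase $n$ by one and return to Step 1.

---

Let $\rho(\mathcal G)$ be the supremum of $\limsup_n\|s_n-s^*\|^{1/n}$ over $g\in\mathcal G$ and all initial pairs. One period of Algorithm 1 is a block with $2p$ evaluations, or with $p$ evaluations if $\tau_n\equiv0$. Since $\|d_n\|=\|s_n-h_{n-1}\|$ is at most a constant times $\sum_{j=0}^2\|s_{n-j}-s^*\|$, this block satisfies

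$$\varrho(\mathcal G)\le\rho(\mathcal G)^p. \tag{3.1}$$

Our first lemma shows that, on a finite set, multiplication by a slightly nonreal number is the gradient of a proximity function.

**Lemma 3.3.** *Let $X=\{x_j\}\subset\mathbb C$ have at most $n$ points, where $n\ge2$.*

(a) *If $\operatorname{ang}(\zeta)<\pi/n$, there is $g\in\mathcal S$ with $\nabla g(x)=\zeta x$ on $X$ and $\nabla^2g=LI$ near $X$.*

(b) *Suppose that $\operatorname{ang}(\zeta)<\pi/2$, that $0\notin X$, and that the arguments of any two points of $X$ are at distance at least $2\operatorname{ang}(\zeta)$ modulo $2\pi$. Then there is $g\in\mathcal S_0$ with $\nabla g(x)=\zeta x$ on $X$.*

*Proof.* Put $a=(\zeta-\mu)/(L-\mu)$ and $b=a(1-\bar a)$, so that $|\arg b|=\operatorname{ang}(\zeta)$. Given heights $y_j\in\mathbb R$, let $\mathcal Q_0\subset\mathbb R^3$ be the convex hull of the points $v_j=((1-a)x_j,y_j)$. Define

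$$\mathcal Ax=\big(\sqrt\mu\,x,\sqrt{L-\mu}\,(x,0)\big),\qquad\mathcal Q=\{0\}\times\sqrt{L-\mu}\,\mathcal Q_0.$$

Then $\|\mathcal A\|^2=L$ and

$$g(x)=\frac\mu2|x|^2+\frac{L-\mu}2\operatorname{dist}^2((x,0),\mathcal Q_0),$$

so $g\in\mathcal S$. With $c_{ji}=\langle bx_j,x_i-x_j\rangle$, we have

$$\langle(x_j,0)-v_j,\ v_i-v_j\rangle=c_{ji}-y_j(y_i-y_j). \tag{3.2}$$

If (3.2) is nonpositive for all $i$, then $P_{\mathcal Q_0}(x_j,0)=v_j$, and so $\nabla g(x_j)=\mu x_j+(L-\mu)ax_j=\zeta x_j$. It remains to choose the heights.

(a) Give the edge $j\to i$, for $i\ne j$, the weight $c_{ji}+\epsilon$. By Lemma 2.2, every simple cycle has negative weight if $\epsilon>0$ is small. Following Rockafellar [20], let $\psi_i\ge0$ be the largest weight of a path, possibly empty, that ends at $i$. Then $c_{ji}+\epsilon\le\psi_i-\psi_j$. For $y_j=\sqrt{Y^2+2\psi_j}$ we have

$$y_j(y_i-y_j)=\psi_i-\psi_j-\tfrac12(y_i-y_j)^2.$$

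The last term tends to zero as $Y\to\infty$. For large $Y$, therefore, (3.2) is strictly negative whenever $i\neq j$. Then $P_{\mathcal Q_0}(x,0)=v_j$ for all $x$ near $x_j$, which also gives the Hessian.

(b) Add the point $0$ to $X$ and take $y_j=\sqrt{\operatorname{Re}b}\,|x_j|$. Now (3.2) equals $\operatorname{Re}(bx_j\bar x_i)-|x_i||x_j|\operatorname{Re}b$, which is nonpositive by the separation of the arguments. Since $0\in\mathcal Q$, the problem is consistent. ∎

Call a block *resonant* if, for some $N$ and some $\zeta$ with $\operatorname{ang}(\zeta)<\pi/(mN)$, an $N$th root of unity other than $1$ is an eigenvalue of $M(\zeta)$.

**Lemma 3.4.** *A resonant block has a nonconstant periodic orbit for some $g\in\mathcal S$. If $M(L)$ has spectral radius less than one, this orbit attracts an open set of initial pairs.*

*Proof.* Start from an eigenvector in $\mathbb C^2$ and run the block with $\zeta x$ in place of $\nabla g(x)$. The orbit is nonconstant, repeats after $N$ blocks, and uses at most $mN$ evaluation points. By Lemma 3.3(a), it is an orbit for some $g\in\mathcal S$ with Hessian $LI$ near these points. Small deviations from the orbit are therefore multiplied by $M(L)$ in each block. ∎

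To find a resonance, write

$$\zeta(\varphi)=\mu+(L-\mu)\sin^2(\varphi/2),\qquad\tilde q(\varphi)=q(\zeta(\varphi)),\qquad\tilde r(\varphi)=r(\zeta(\varphi)).$$

Both $\tilde q$ and $\tilde r$ are even trigonometric polynomials of degree at most $m$. Put

$$\Lambda=\max_{\mathbb R}|\tilde q'|,\qquad R=\max_{\mathbb R}|\tilde r|.$$

**Lemma 3.5.** *Let $\kappa\ge100m^2$ and $\gamma>0$. Suppose that $M(\xi)$ has spectral radius at most $1-\gamma$ for every $\xi\in[\mu,L]$. Then:*

(a) *$0<q<4$ and $r>0$ on $[\mu,L]$. Moreover, $\gamma^2\le q(\mu)$ and $\gamma r(\mu)\le2q(\mu)$.*

(b) *$0<\Lambda\le2m$, and $|q'|\le3m\Lambda/L$ on $[0,\mu]$. Moreover, $q(\mu)\le3m\Lambda/\kappa$, and $q\le4\Lambda$ on $[\mu,L]$.*

*Proof.* (a) Let $z_1,z_2$ be the eigenvalues of $M(\xi)$. Then $q=|1-z_1||1-z_2|$, and both factors lie in $[\gamma,2)$. Also

$$0<r=1-z_1z_2\le|1-z_1|+|1-z_2|\le2q/\gamma.$$

(b) Since $q(0)=0<q(\mu)$, we have $\Lambda>0$. Bernstein's inequality for $\tilde q-2$ gives $\Lambda\le2m$.

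Next, $\tilde q'(\varphi)=\frac12(L-\mu)q'(\zeta(\varphi))\sin\varphi$. Apply Lemma 2.1(ii) to $q'$ as a polynomial in $x=\cos\varphi$. The interval $[0,\mu]$ corresponds to $1\le x\le1+2/(\kappa-1)\le\cosh(2/\sqrt{\kappa-1})$. On this interval,

$$|q'|\le\frac{2m\Lambda}{L-\mu}\cosh\frac{2m}{\sqrt{\kappa-1}}\le\frac{3m\Lambda}L.$$

Integration gives the bound on $q(\mu)$. Finally, $\tilde q\le q(\mu)+\pi\Lambda\le4\Lambda$. ∎

**Lemma 3.6.** *Under the hypotheses of Lemma 3.5, the block is resonant if $\Lambda>520m^3R$.*

*Proof.* We first choose the frequency. Let $|\tilde q'(\varphi_*)|=\Lambda$ with $\varphi_*\in[0,\pi]$. We have $\tilde q'(0)=\tilde q'(\pi)=0$ and $|\tilde q''|\le m\Lambda$. Hence $\varphi_*$ is at distance at least $1/m$ from $0$ and $\pi$, and

$$|\tilde q'|\ge\Lambda/2\quad\text{on } I=\Big[\varphi_*-\frac1{2m},\ \varphi_*+\frac1{2m}\Big].$$

The interval $\tilde q(I)$ has length at least $\Lambda/(2m)$. Since $\tilde q\le4\Lambda$, the values of $\sqrt{\tilde q}$ on $I$ fill a closed subinterval of $(0,2)$ of length at least $\sqrt\Lambda/(8m)$.

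Let $N=\lceil16\pi m/\sqrt\Lambda\rceil$. Because $\Lambda\le2m$,

$$35\le N\le52m/\sqrt\Lambda.$$

The subinterval has length at least $2\pi/N$, so it contains a number $w=2\sin(\pi k/N)$ with $k$ an integer. Thus $\tilde q(\varphi_0)=w^2$ for some $\varphi_0\in I$, and $0<w\le2\sqrt\Lambda$. Put $\omega=2\pi k/N$.

We now solve (2.1) near $\varphi_0$. Let $\eta=1/(2m^2N)$. Then $m\eta\le1/70$, and the hypothesis gives $R<\sqrt\Lambda\,\eta/5$. For complex $u$ with $|u|=\eta$, Taylor's formula and repeated use of Bernstein's inequality yield

$$|\tilde q(\varphi_0+u)-w^2-\tilde q'(\varphi_0)u|\le\frac\Lambda m(e^{m\eta}-1-m\eta)\le\frac{\Lambda\eta}{70},$$

$$|(1-e^{-i\omega})\tilde r(\varphi_0+u)|\le2\sqrt\Lambda\,Re^{m\eta}\le0.41\Lambda\eta.$$

The sum of these bounds is less than $\Lambda\eta/2\le|\tilde q'(\varphi_0)u|$. By Rouché's theorem, (2.1) holds at $\zeta=\zeta(x+iy)$ for some $x+iy$ within distance $\eta$ of $\varphi_0$.

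Finally, $(\zeta-\mu)/(L-\zeta)=\tan^2((x+iy)/2)$ and $\sin x\ge1/(3m)$. Therefore

$$\operatorname{ang}(\zeta)=2\arctan\frac{\sinh|y|}{\sin x}\le6m\sinh\eta<\frac\pi{mN}.\qquad∎$$

We can now bound the rate of every block in terms of its determinant.

**Theorem 3.7.** *For a block with $m$ evaluations, put*

$$\Delta=\max_{\xi\in[\mu,L]}|D(\xi)-D(\mu)|,\qquad B=\max\Big\{\frac{6400m^4}\kappa,\ 57m^2\sqrt{\frac\Delta\kappa}\Big\}.$$

*Then either $M(\xi)$ has spectral radius at least $1-B$ for some $\xi\in[\mu,L]$, or the block has an attracting nonconstant periodic orbit for some $g\in\mathcal S$. In both cases, $\varrho(\mathcal S)\ge1-B$.*

*Proof.* Let $1-\gamma$ be the largest spectral radius of $M(\xi)$ on $[\mu,L]$, and suppose that $\gamma>B$. Then $B<1$, so Lemma 3.5 applies. By Lemma 3.4, it suffices to show that the block is resonant.

Suppose it is not, and put $\varepsilon=1600m^4/\kappa$. Lemmas 3.5 and 3.6 give

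$$q(\mu)\le\frac{3m\Lambda}\kappa\le\varepsilon R\le\varepsilon\big(r(\mu)+\Delta\big)\le\frac{2\varepsilon}\gamma q(\mu)+\varepsilon\Delta.$$

Since $\gamma>4\varepsilon$, we obtain $\gamma^2\le q(\mu)\le2\varepsilon\Delta\le B^2$, a contradiction. ∎

**Theorem 3.8.** *Let Assumption 3.1 hold.*

(a) *If $\tau_n\equiv0$, then $1-\rho(\mathcal S)^p\le6400p^4/\kappa$.*

(b) *If Assumption 3.2 holds, then*

$$1-\rho(\mathcal S)^p\le\max\Big\{\frac{6400(2p)^4}\kappa,\ 280p^{5/2}\sqrt{\tau\mu}\Big\}.$$

*Proof.* Let $n$ be even and replace $\nabla g(x)$ by $\zeta x$. Regard the iterates as linear forms in $(s_n,d_n)$. Then

$$s_n\wedge d_{n+1}=\varsigma_n\,s_n\wedge d_n,\qquad s_{n+1}\wedge d_{n+1}=\varsigma_n(1-\tau_n\zeta)\,s_n\wedge d_n.$$

At the next iteration,

$$h_{n+1}=(1+\lambda_{n+1}-\tau_{n+1}\zeta)s_{n+1}-\lambda_{n+1}s_n,\qquad s_{n+2}\wedge d_{n+2}=\varsigma_{n+1}\,h_{n+1}\wedge d_{n+1}.$$

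Consequently,

$$D(\zeta)=\prod_{\substack{0\le n<p\\ n\text{ even}}}\varsigma_n\varsigma_{n+1}\big[(1+\lambda_{n+1}-\tau_{n+1}\zeta)(1-\tau_n\zeta)-\lambda_{n+1}\big]. \tag{3.3}$$

In case (a), every bracket equals one, so $\Delta=0$. In case (b), for $\zeta\in[\mu,L]$ every bracket lies in both $[-1,1]$ and $[1-3\tau L,1]$, so $\Delta\le3p\tau L/2$. Apply (3.1) and Theorem 3.7, with $m=p$ and $m=2p$ respectively. ∎

The problems supplied by Lemma 3.3(a) are inconsistent. Under Assumption 3.2 and without Step 2, we can control the shape of the orbit and use consistent problems instead.

**Theorem 3.9.** *Let Assumptions 3.1 and 3.2 hold with $\tau=0$. Then*

$$1-\rho(\mathcal S_0)^p\le32000\,p^3/\kappa.$$

*Proof.* By (3.1), it is enough to derive a contradiction from $\gamma:=1-\varrho(\mathcal S_0)>32000p^3/\kappa$. Under this supposition, Lemma 3.5 applies with $m=p$.

In terms of $x_n=u_n$, the algorithm reads

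$$d_{n+1}=\varsigma_nd_n-\theta_n\nabla g(x_n),\qquad x_{n+1}=x_n+\nu_nd_{n+1}, \tag{3.4}$$

where $\nu_n=1+\lambda_{n+1}$ for even $n$ and $\nu_n=1$ for odd $n$. With sums and products over one period, put

$$\Theta=\sum\theta_n,\qquad S=\Theta\sum\nu_n,\qquad W=\min\{1,SL\}.$$

Both $D=\prod\varsigma_n$ and $r=1-D>0$ are constant.

*The polynomial $q$.* The matrix $M(\zeta)$ is the product of the matrices

$$\begin{pmatrix}1&\nu_n\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-\theta_n\zeta&\varsigma_n\end{pmatrix}.$$

Expand its trace. A term of degree $k\ge1$ is determined by a choice of $k$ factors $\theta_n$ and $k$ factors $\nu_j$, and it carries a product of some of the $\varsigma$'s, which lies in $[D,1]$. For $k=1$, each pair $(n,j)$ occurs once. Thus $q=1+D-\operatorname{tr}M=\sum_{k\ge1}q_k\zeta^k$ satisfies

$$DS\le q_1\le S,\qquad|q_k|\le S^k/(k!)^2. \tag{3.5}$$

In particular $S>0$, since $q(\mu)>0$.

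Lemma 3.5 gives $q(\mu)\le6p^2/\kappa$ and $DS\le6p^2/L$. If $SL\le1$, then (3.5) gives $q(\mu)\le2S\mu$. In all cases, $q(\mu)\le6p^2W/\kappa$.

Put $N=\lceil100/\sqrt W\rceil$, $\omega=2\pi/N$ and $w=2\sin(\omega/2)$. Then $0.062\sqrt W\le w\le0.063\sqrt W$, and

$$r\le\frac{2q(\mu)}\gamma\le\frac{12W}{32000p}\le\frac{w^2}{10p}\le0.0002. \tag{3.6}$$

*Solving (2.1).* On the disc $|\zeta|\le2w^2/S$, (3.5) and (3.6) give $|q'-S|\le S/100$. Let $v=w^2-r(1-e^{-i\omega})$, so that $|v-w^2|\le0.004w^2$. The map $\zeta\mapsto\zeta-(q(\zeta)-v)/S$ is a contraction of this disc into itself. Its fixed point $\zeta$ solves (2.1) and satisfies

$$|S\zeta-w^2|\le0.03w^2,\qquad0<-S\operatorname{Im}\zeta\le1.02\,rw.$$

The second estimate follows by integrating $q'$ from $\operatorname{Re}\zeta$ to $\zeta$ and using $\operatorname{Im}v=-r\sin\omega$.

Since $DL/(6p^2)\le W/S\le L$, we have $10\mu\le L/(1700p^2)\le\operatorname{Re}\zeta\le L/200$. Hence

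$$\operatorname{ang}(\zeta)\le\frac{|\operatorname{Im}\zeta|}{\operatorname{Re}\zeta-\mu}+\frac{|\operatorname{Im}\zeta|}{L-\operatorname{Re}\zeta}\le\frac{1.5r}w\le\frac{0.15w}p. \tag{3.7}$$

*The shape of the orbit.* Run (3.4) with $\zeta x$ in place of $\nabla g(x)$, starting from an eigenvector for $e^{i\omega}$. Then $(x_{n+p},d_{n+p})=e^{i\omega}(x_n,d_n)$. The $x_n$ do not all vanish, so we may normalize $\max|x_n|=1$.

Iterating the recursion for $d_n$ over one period gives $|e^{i\omega}-D||d_n|\le|\zeta|\Theta$. In one period, the polygonal path through the $x_n$ therefore has length at most

$$S|\zeta|/(w-r)\le0.07.$$

It follows that the path stays in the annulus $0.93\le|x|\le1$.

The numbers $J_n=\operatorname{Im}(\bar x_nd_{n+1})$ are $p$-periodic and satisfy

$$J_n=\varsigma_nJ_{n-1}-\theta_n|x_n|^2\operatorname{Im}\zeta.$$

Since $\operatorname{Im}\zeta<0$ and $0<D<1$, iteration over one period gives $J_n>0$ and $\min J_n\ge D\max J_n$. The angles $\varphi_n=\arg(x_{n+1}/x_n)$ satisfy

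$$\sin\varphi_n=\frac{\nu_nJ_n}{|x_n||x_{n+1}|}.$$

They are therefore positive. Their sum over a period is at most $0.07/0.93$ and is congruent to $\omega$ modulo $2\pi$, so it equals $\omega$. Since $1\le\nu_n\le2$,

$$\min\varphi_n\ge\tfrac12D(0.93)^2\sin(\omega/p)\ge0.4w/p.$$

Thus the $pN$ points of the orbit go once around the origin, with angular gaps of at least $0.4w/p$. By (3.7) and Lemma 3.3(b), they form a periodic orbit for some $g\in\mathcal S_0$. This contradicts $\varrho(\mathcal S_0)<1$. ∎

We next show that the dependence on $\tau$ in Theorem 3.8(b) is attained. Adding a descent step to a momentum scheme is a familiar way to obtain acceleration (see [16, 21]). We give a proof for the order of steps in Algorithm 1.

**Theorem 3.10.** *Let $0<\tau\le1/L$. Take $\lambda_n=0$, $\tau_n=\tau$, $\varsigma_n=1/(1+\sqrt{\tau\mu})$ and $\theta_n=\varsigma_n\tau$. Then $\rho(\mathcal F)\le1-\sqrt{\tau\mu}/11$.*

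*Proof.* Replace $g$ by $\tau g$, and assume that $s^*=0$ and $g(0)=0$. Then $\nabla g$ is $1$-Lipschitz and $g$ is $K^{-2}$-strongly convex, where $K=1/\sqrt{\tau\mu}\ge1$. Write

$$a_n=\nabla g(s_n),\qquad b_n=\nabla g(h_n),\qquad G_n=g(h_n).$$

The updates are $h_n=s_n-a_n$ and $(K+1)d_{n+1}=K(d_n-b_n)$.

The descent lemma gives $G_n\le g(s_n)-\frac12\|a_n\|^2$, and cocoercivity gives $\langle a_n,b_n\rangle\ge\|b_n\|^2$. For $n\ge1$, convexity at $s_n$ and at $h_n$ therefore yields

$$\langle a_n,d_n\rangle\ge G_n-G_{n-1}+\tfrac12\|a_n\|^2,\qquad\langle b_n,d_n\rangle\ge G_n-G_{n-1}+\|b_n\|^2. \tag{3.8}$$

The second inequality implies

$$\tfrac12(K+1)^2\|d_{n+1}\|^2-\tfrac12K^2\|d_n\|^2\le-K^2(G_n-G_{n-1}). \tag{3.9}$$

Let $z_n=s_n+Kd_n$. Then $z_{n+1}=z_n-a_n-Kb_n$ and $z_n-a_n=h_n+Kd_n$. By (3.8) and strong convexity,

$$\begin{aligned}\tfrac12\|z_{n+1}\|^2-\tfrac12\|z_n\|^2&=-\langle a_n,s_n+Kd_n\rangle+\tfrac12\|a_n\|^2-K\langle b_n,h_n+Kd_n\rangle+\tfrac12K^2\|b_n\|^2\\&\le-(K+K^2)(G_n-G_{n-1})-KG_n-\frac{\|h_n\|^2}{2K}.\end{aligned}$$

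Define $V_n=\frac12\|z_n\|^2+\frac12K^2\|d_n\|^2+(2K^2+K)G_{n-1}$. Adding (3.9) to the last inequality gives

$$V_n-V_{n+1}\ge KG_n+\frac{\|h_n\|^2}{2K}+K\|d_{n+1}\|^2.$$

On the other hand, $z_{n+1}=h_n+(K+1)d_{n+1}$ gives

$$V_{n+1}\le3K^2G_n+\|h_n\|^2+\tfrac92K^2\|d_{n+1}\|^2.$$

Hence $(1+\frac2{9K})V_{n+1}\le V_n$. Since $\|s_n\|^2\le4V_n$, we conclude that $\rho(\mathcal F)\le(1+\frac2{9K})^{-1/2}\le1-\frac1{11K}$. ∎

**Corollary 3.11.** *Fix an even $p$ and $0\le\tau\le1/L$. Over all coefficients satisfying Assumptions 3.1 and 3.2,*

$$\sup\big(1-\rho(\mathcal S)\big)\asymp\frac1\kappa+\sqrt{\tau\mu},$$

*with constants depending only on $p$. The same holds with $\mathcal F$ in place of $\mathcal S$.*

*Proof.* The upper bound follows from Theorem 3.8(b). The lower bound follows from Theorem 3.10 and from gradient descent, which is the case $\lambda_n=\tau_n=\varsigma_n=0$, $\theta_n=1/L$. ∎

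**Remark 3.12.** Some superlinear power of $p$ is needed in Theorems 3.8 and 3.9. For $p$ a power of two and $\kappa$ large, repeating the silver schedule of [2] gives $1-\rho(\mathcal F)^p\ge c\,p^{\log_2(1+\sqrt2)}/\kappa$. We do not claim that our exponents or numerical constants are optimal.

## 4. Applications

Theorem 3.7 applies to other momentum methods as soon as their determinants are known.

**Corollary 4.1.** *Let $\beta_n,\gamma_n$ be real sequences with common period $p\ge1$. The heavy-ball method*

$$x_{n+1}=x_n+\beta_n(x_n-x_{n-1})-\gamma_n\nabla g(x_n), \tag{4.1}$$

*with arbitrary $x_{-1},x_0$, has worst-case contraction factor per period at least $1-6400p^4/\kappa$ on $\mathcal F$, already in dimension two.*

*Proof.* One period is a block acting on $(x_n,x_n-x_{n-1})$ with constant determinant $\prod\beta_n$. Apply Theorem 3.7 with $\Delta=0$. ∎

For $p=1$ this recovers the non-acceleration theorem of [11], with a larger constant. For $p>1$ it allows negative step sizes and momentum parameters above one.

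**Corollary 4.2.** *Consider any fixed composition of the maps*

$$(s,d)\mapsto(s+ad,d),\qquad(s,d)\mapsto(s,d-b\nabla g(s)),\qquad(s,d)\mapsto(s,cd),$$

*with arbitrary real coefficients and $m\ge1$ maps of the second kind. Then $\varrho(\mathcal F)\ge1-6400m^4/\kappa$.*

*Proof.* Each factor has a determinant independent of $\zeta$, so $\Delta=0$. ∎

This covers the drift–kick–friction splitting integrators, of any order, for the equation $\ddot s+\alpha\dot s+\nabla g(s)=0$ with constant friction and time step.

**Remark 4.3.** A third term in the direction can take the place of Step 2 if it depends on the gradient. Add $-\sigma_n\nabla g(x_{n-1})$ to the right side of (4.1), and use the pair

$$\big(x_n,\ \beta_n(x_n-x_{n-1})-\sigma_n\nabla g(x_{n-1})\big),$$

with arbitrary initial value. One period is then a block with $D(\zeta)=\prod(\beta_n+\sigma_n\zeta)$. If $|\beta_n|\le1$ and $|\sigma_n|\le\sigma\le1/L$, then $\Delta\le p2^{p-1}\sigma L$. Theorem 3.7 gives $1-\varrho(\mathcal S)\le C_p(1/\kappa+\sqrt{\sigma\mu})$. Nesterov's method with step $\sigma$ has this form and attains the order $\sqrt{\sigma\mu}$.

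Our last example shows that, in the presence of a conjugate gradient-like direction, alternated inertia can be less stable than inertia at every step.

**Example 4.4.** On the real line, take $g(s)=s^2/2$, $\tau_n=0$, $\theta_n=7/4$, $\varsigma_n=9/10$ and $\lambda_n=1/5$. Direct computation gives the following characteristic polynomials, taken over two iterations when the inertia alternates.

| Variant | Characteristic polynomial | Behaviour |
|---|---|---|
| Direction, no inertia | $z^2-0.15z+0.9$ | converges |
| Direction, inertia at every step | $z^3+0.93z-0.18$ | converges |
| Alternated inertia, $\varsigma_n=0$ | $z(z-0.825)$ | converges |
| Direction and alternated inertia | $z^2+1.83z+0.81$ | diverges for almost every start |

The cubic has a single real root, which lies in $(0.18,1)$, so its two conjugate roots have modulus less than one. The last polynomial is negative at $z=-1$, so it has a root below $-1$.

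## 5. Conclusion

With prescribed coefficients of fixed period and an arbitrary initial direction, alternated inertia and a two-term conjugate gradient-like direction improve the worst-case gap of gradient descent by at most a factor depending on the period. Under Assumption 3.2, the iteration (1.2) can accelerate on $\mathcal S$ exactly when its plain gradient step is allowed to have order $1/L$. More generally, a block of fixed length can accelerate only if its determinant varies with the curvature by an amount bounded away from zero.

These results do not conflict with the convergence theorem of [1], in which $\varsigma_n\to0$. We have not treated self-adaptive steps, nonperiodic schedules, or consistent problems with coefficients of arbitrary sign. The optimal dependence on the period also remains open.
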